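# A Short Proof of the Error Bounds for Distributed Minimum Error Entropy Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed minimum error entropy algorithm (DMEE) minimizes a regularized pairwise entropy risk on each computing node and averages the outputs. Guo, Hu and Wu (2020) proved high-probability error bounds for DMEE, with one argument for fully supervised data and a second for semi-supervised data. We give one short proof of both bounds, with smaller constants, and recover all the resulting learning rates. An identity puts the two kinds of data in the same form. The operator estimates then reduce to a scalar quadratic inequality, and the estimates for U-statistics reduce to one exponential moment, which is proved from convexity. No concentration inequality or operator inequality is quoted. The proof also removes the antisymmetry assumption on the kernel and the logarithmic loss in the number of nodes.

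**Keywords:** minimum error entropy, distributed method, semi-supervised data, reproducing kernel Hilbert space, U-statistics

## 1. Introduction

The minimum error entropy (MEE) principle fits a predictor by making the entropy of its error small (Principe, 2010). The empirical form of Rényi's quadratic entropy is a non-convex sum over all pairs of observations. This is expensive for large samples, so it is natural to divide the data among several nodes and average the local solutions.

Guo, Hu and Wu (2020), cited below as GHW, analyzed this scheme with Tikhonov regularization in a reproducing kernel Hilbert space. Their main error bounds are Theorem 2.2, for labeled data, and Theorem 2.6, for a mixture of labeled and unlabeled data. From these they derive learning rates which, over a range of parameters, equal the minimax rates of least squares regression. Their proof tracks five random quantities, imports the bounds on three of them from Hu et al. (2020), and is carried out separately in the two settings.

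We simplify the proof in three ways. First, we write the label term on each node as a single rectangular average, so that supervised learning becomes a special case of semi-supervised learning. Second, we pair the first-order condition with the error itself, so that no empirical operator has to be inverted. Third, we control the two random averages that remain by the same elementary lemma.

Section 2 states the results, and Section 3 compares the argument with earlier work. Section 4 proves the error bounds, and Section 5 deduces the learning rates. Appendix A proves the inequality for independent random vectors that we use.

## 2. Backgrounds and main results

Let $\mathcal X$ be a compact subset of a Euclidean space, and let $(X,Y)$ have law $\rho$ on $\mathcal Z=\mathcal X\times\mathbb R$, with marginal $\rho_{\mathcal X}$. With $g^*(x)=\mathbb E(Y|X=x)$, the function to be learned is $f_\rho(x,u)=g^*(x)-g^*(u)$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2=L^2(\rho_{\mathcal X}\times\rho_{\mathcal X})$.

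Let $K$ be a Mercer kernel on $\mathcal X^2$ with reproducing kernel Hilbert space $\mathcal H_K$, normalized so that $\|K_{(x,u)}\|_K\le1$. The operator

$$L_Kf=\iint f(x,u)K_{(x,u)}\,d\rho_{\mathcal X}(x)\,d\rho_{\mathcal X}(u)$$

is positive and has norm at most one, both on $L^2$ and on $\mathcal H_K$. For $0<\lambda\le1$, put

$$f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho,\qquad \mathcal N(\lambda)=\operatorname{Tr}\big((L_K+\lambda I)^{-1}L_K\big).$$

We adopt the following assumptions of GHW throughout. The target satisfies

$$f_\rho=L_K^rh_\rho\quad\text{for some }r>0\text{ and }h_\rho\in L^2,\tag{1}$$

and we write $\bar r=\min\{r,1\}$. For some $M,\sigma>0$, the output satisfies

$$\mathbb E(|Y|^q\,|\,X)\le\tfrac12q!\,\sigma^2M^{q-2}\quad\text{for all integers }q\ge2.\tag{2}$$

The windowing function $G$ is differentiable with $G'(0)=-1$, and there are $C_G,c_p,p>0$ such that

$$G(a)\le G(0),\qquad|G'(a)|\le C_G,\qquad|G'(a)+1|\le c_pa^p\qquad(a>0).\tag{3}$$

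For the learning rates only, we also need the capacity condition

$$\mathcal N(\lambda)\le C_0\lambda^{-s}\quad\text{for some }C_0>0\text{ and }0<s\le1.\tag{4}$$

There are $k$ nodes. Each holds $m$ inputs, of which the first $n$ are labeled, where $1\le n\le m$. Formally, the points $z_i^l=(x_i^l,y_i^l)$, for $i\le m$ and $l\le k$, are independent with law $\rho$, and the labels with $i>n$ are never observed. There are $|D|=kn$ labels and $|D^*|=km$ inputs in total. We omit the superscript $l$ when working on one node.

Set $\kappa=m/n$, and let $y_i^*=\kappa y_i$ for $i\le n$ and $y_i^*=0$ for $i>n$. For a scaling parameter $h>0$, DMEE computes

$$f_l\in\arg\min_{f\in\mathcal H_K}\left\{-\frac{h^2}{m^2}\sum_{i,j=1}^mG\left(\frac{(f(x_i,x_j)-y_i^*+y_j^*)^2}{h^2}\right)+\lambda\|f\|_K^2\right\},\qquad\bar f=\frac1k\sum_{l=1}^kf_l.\tag{5}$$

Any measurable choice of minimizers is allowed. The fully supervised algorithm is the case $m=n$.

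To state the bound, put $B=2(M+\sigma)$ and

$$A_j=\frac1{m\sqrt\lambda}+\frac4{j\sqrt\lambda}+2\sqrt{\frac{\mathcal N(\lambda)}j},\qquad\theta=\frac{A_m}{\sqrt\lambda},\qquad R_j=\|f_\lambda\|_KA_{jm}+BA_{jn}.$$

At confidence level $1-\delta$, the difference between the entropy loss and the square loss enters through

$$\varepsilon=c_*h^{-2p}\lambda^{-1/2}\Delta\log^{2p+1}\frac{16|D|}\delta,$$

where $\Delta=(\kappa/\lambda)^{p+1/2}+\kappa^{2p+1}$ and $c_*=2^{4p+1}c_p(C_G^{p+1/2}+1)B^{2p+1}$.

**Theorem 2.1** *For every $0<\delta<1$, with probability at least $1-\delta$,*

$$\|\bar f-f_\rho\|_\rho\le\|h_\rho\|_\rho\lambda^{\bar r}+2R_k\log\frac8\delta+8(\theta+\theta^2)R_1\log^3\frac{16}\delta+4(1+\theta+\theta^2)\,\varepsilon\log^2\frac{16}\delta.\tag{6}$$

The bounds of GHW assume $n\ge4$ and are expressed through

$$\tilde A_j=\frac1{m\sqrt\lambda}+\frac1{\lfloor j/4\rfloor\sqrt\lambda}+\sqrt{\frac{\mathcal N(\lambda)}{\lfloor j/4\rfloor}},\qquad\Theta=\frac{\tilde A_m}{\sqrt\lambda}\left(1+\frac{\tilde A_m^2}\lambda\right).$$

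In their notation, $\tilde A_n,\tilde A_m,\tilde A_{kn},\tilde A_{km}$ are $\mathcal A_{D_l,D_l^*,\lambda}$, $\mathcal A_{D_l^*,\lambda}$, $\mathcal A_{D,D^*,\lambda,k}$, $\mathcal A_{D^*,\lambda,k}$, respectively. For $m=n$ these reduce to $\mathcal A_{D_l,\lambda}$ and $\mathcal A_{D,\lambda,k}$. Their constant $c_{p,\sigma,M}=C_2$ is $c_*$ with $B$ replaced by the larger number $4M+5\sigma$. Apart from this replacement, Corollaries 2.2 and 2.4 below are exactly their two error bounds.

### 2.1. Convergence with fully supervised data

**Corollary 2.2** (GHW, Theorem 2.2) *If $m=n\ge4$, then with probability at least $1-\delta$,*

$$\begin{aligned}\|\bar f-f_\rho\|_\rho\le{}&\|h_\rho\|_\rho\lambda^{\bar r}+(2\|f_\lambda\|_K+8M+8\sigma)\tilde A_{kn}\log\frac8\delta\\&+128(\|f_\lambda\|_K+M+\sigma)\Theta\tilde A_n\log^4\frac{16k}\delta+16(1+\Theta)\,\varepsilon\log^3\frac{16k}\delta.\end{aligned}$$

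Below, $C$ denotes a constant depending only on $\|h_\rho\|_\rho,C_0,M,\sigma,C_G,c_p$ and $p$.

**Theorem 2.3** *Assume (4), $m=n$ and $|D|\ge4$. Put $\tau=\max\{\bar r,\frac12\}$, and let*

$$\lambda=|D|^{-\frac1{2\tau+s}},\qquad k\le\lambda^{\frac12-\tau}.$$

*Then with probability at least $1-\delta$,*

$$\|\bar f-f_\rho\|_\rho\le C\max\left\{\lambda^{\bar r},\ h^{-2p}\lambda^{-p-1}\log^{2p+1}|D|\right\}\log^{2p+4}\frac{16}\delta.$$

*If $h^{2p}\ge\lambda^{-\bar r-p-1}\log^{2p+1}|D|$, the maximum equals $\lambda^{\bar r}$, and for all $\mu>0$,*

$$\left(\mathbb E\|\bar f-f_\rho\|_\rho^\mu\right)^{1/\mu}\le\big[16\,\Gamma((2p+4)\mu+1)\big]^{1/\mu}C\lambda^{\bar r}.\tag{7}$$

This contains Corollary 2.3 and Theorem 2.4 of GHW. For $r>\frac12$, their upper bound on $k$ is smaller by the factor $\log^4|D|$.

### 2.2. Convergence with semi-supervised data

In this setting GHW assume $K_{(x,u)}=-K_{(u,x)}$. We do not need this assumption.

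**Corollary 2.4** (GHW, Theorem 2.6) *If $m\ge n\ge4$, then with probability at least $1-\delta$,*

$$\begin{aligned}\|\bar f-f_\rho\|_\rho\le{}&\|h_\rho\|_\rho\lambda^{\bar r}+\big(2\|f_\lambda\|_K\tilde A_{km}+8(M+\sigma)\tilde A_{kn}\big)\log\frac{16}\delta\\&+256(1+M+\sigma)\Theta\big(\|f_\lambda\|_K\tilde A_m+\tilde A_n\big)\log^4\frac{16k}\delta+16(1+\Theta)\,\varepsilon\log^3\frac{16k}\delta.\end{aligned}$$

**Theorem 2.5** *Assume (4), $r+s\ge\frac12$ and $|D|\ge4$. Let*

$$\lambda=|D|^{-\frac1{2\bar r+s}},\qquad k\le\min\left\{(|D^*|\lambda^{1+s})^{1/2},\ (|D^*|\lambda^{2-2\bar r-s})^{1/3}\right\}.$$

*Then with probability at least $1-\delta$,*

$$\|\bar f-f_\rho\|_\rho\le C\max\left\{\lambda^{\bar r},\ h^{-2p}\lambda^{-1/2}\Delta\log^{2p+1}|D|\right\}\log^{2p+4}\frac{16}\delta.\tag{8}$$

*If $h^{2p}\ge\lambda^{-\bar r-1/2}\Delta\log^{2p+1}|D|$, the maximum equals $\lambda^{\bar r}=|D|^{-\bar r/(2\bar r+s)}$, and (7) holds.*

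This contains Corollary 2.7 and Theorem 2.8 of GHW. Their upper bound on $k$ is again smaller by the factor $\log^4|D|$. Their condition $h^{2p}\ge|D|^{3/(2+s)}\Delta\log^{2p+4}|D|$ implies ours, since $\lambda^{-\bar r-1/2}\le|D|\le|D|^{3/(2+s)}$.

## 3. Discussion and comparison with other works

The only earlier proof of these results that we know is the one in GHW. The table shows what replaces each of its parts. Numbers in the left column refer to that paper.

| Proof in GHW | Present proof |
|---|---|
| A separate semi-supervised analysis (Section 5) | The identity (10) |
| Two decompositions, an inequality for fractional powers of operators, and an imported bound on the empirical resolvent (Lemma 4.2, Propositions 4.3 and 4.4) | A scalar quadratic inequality (Lemma 4.2) |
| Operator, one-sample and two-sample concentration bounds (Propositions 4.4, 4.5 and 5.4, Corollary 5.2, Lemmas 5.3 and A.2) | One exponential moment (Lemma 4.3) |
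| The quoted Pinelis–Sakhanenko inequality (Lemma A.1) | A convexity argument, given in full (Lemma A.1) |

Several ingredients come from earlier work. The expansion around $f_\lambda$, and the treatment of the entropy loss as a perturbed square loss, follow GHW. In particular, Lemma 4.1 is theirs, and we include its proof. The use of zero labels together with rescaled true labels appears in Caponnetto and Yao (2010) and Chang et al. (2017). Lemma 4.2 is closely related to the second order decomposition of Lin et al. (2017), from which it could also be derived.

Splitting a dependent sum into sums of independent terms and applying convexity is the method of Hoeffding (1963), developed by Janson (2004). GHW apply it with permutations, whereas we use the classical round-robin colouring of pairs. The use of $\cosh\|\cdot\|$ is due to Pinelis and Sakhanenko (1986), and Lemma A.1 is an easy symmetrized variant of their inequality. Our contribution is the reduction of the whole analysis to these elementary steps.

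Other methods are available for pointwise losses. Sun and Wu (2020) use leave-one-out arguments to obtain capacity independent bounds in expectation for distributed ridge regression. Lin et al. (2020) and Meng et al. (2026) use an operator Bernstein inequality to admit more nodes, for ridge regression and robust gradient descent respectively. These results do not cover the pairwise estimator (5). We do not claim that our ranges of $k$ are the largest possible.

## 4. Estimates in supervised and semi-supervised learning

Let $S=(L_K+\lambda I)^{-1/2}$, acting on $\mathcal H_K$. For $f\in\mathcal H_K$ we have $\|Sf\|_K\le\lambda^{-1/2}\|f\|_K$ and $\|f\|_\rho^2=\langle L_Kf,f\rangle_K\le\|S^{-1}f\|_K^2$.

With $g=(L_K+\lambda I)^{-1}L_K^rh_\rho$, we have $f_\rho-f_\lambda=\lambda g$ and $\|f_\lambda\|_K=\|L_Kg\|_K=\|L_K^{1/2}g\|_\rho$. Since $t^a/(t+\lambda)\le\lambda^{\min\{a,1\}-1}$ for $0\le t\le1$ and $a>0$, the spectral theorem gives

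$$\|f_\lambda-f_\rho\|_\rho\le\|h_\rho\|_\rho\lambda^{\bar r},\qquad\|f_\lambda\|_K\le\|h_\rho\|_\rho\lambda^{\min\{\bar r-1/2,\,0\}}.\tag{9}$$

On node $l$, write $K_{ij}=K_{(x_i,x_j)}$. Define the positive operator $\hat L_l=m^{-2}\sum_{i,j}\langle\cdot,K_{ij}\rangle_KK_{ij}$ and the label term

$$\hat f_l:=\frac1{m^2}\sum_{i,j=1}^m(y_i^*-y_j^*)K_{ij}=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^my_i(K_{ij}-K_{ji}).\tag{10}$$

The equality follows by exchanging $i$ and $j$ in the terms containing $y_j^*$. The last expression does not distinguish labeled from unlabeled indices $j$, which is why one argument covers both settings.

### 4.1. Bounds of $f_l$ and $E_l$

**Lemma 4.1** *Let $y_{\max}$ be the largest absolute value of the $|D|$ observed labels. Then*

$$(\hat L_l+\lambda I)f_l=\hat f_l+E_l,\qquad\text{where }\ \|E_l\|_K\le c_*h^{-2p}\Delta\,(y_{\max}/B)^{2p+1}.$$

**Proof.** Put $e_{ij}=f_l(x_i,x_j)-y_i^*+y_j^*$. The gradient of the objective in (5) vanishes at $f_l$. This is the stated equation, with

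$$E_l=\frac1{m^2}\sum_{i,j}\big[G'(e_{ij}^2/h^2)+1\big]e_{ij}K_{ij}.$$

By (3), $\|E_l\|_K\le c_ph^{-2p}\max_{i,j}|e_{ij}|^{2p+1}$. Comparing the objective at $f_l$ and at $0$, and using $0\le G(0)-G(a)\le C_Ga$, we get

$$\lambda\|f_l\|_K^2\le\frac{C_G}{m^2}\sum_{i,j}(y_i^*-y_j^*)^2\le\frac{4C_G}m\sum_i(y_i^*)^2\le4C_G\kappa y_{\max}^2.$$

Hence $|e_{ij}|\le2y_{\max}\big(\sqrt{C_G\kappa/\lambda}+\kappa\big)$. The inequality $(a+b)^{2p+1}\le2^{2p}(a^{2p+1}+b^{2p+1})$ finishes the proof. ■

### 4.2. One error decomposition

Let $\|\cdot\|_{\rm HS}$ be the Hilbert–Schmidt norm, which dominates the operator norm. Define

$$Q_l=S(L_K-\hat L_l),\qquad v_l=S(\hat f_l-L_Kf_\rho),\qquad b_l=v_l+Q_lf_\lambda+SE_l,\qquad\gamma_l=\frac{\|Q_l\|_{\rm HS}}{\sqrt\lambda}.$$

We write $\bar Q,\bar v,\bar b$ for the averages over the $k$ nodes.

**Lemma 4.2** *For every sample,*

$$\|\bar f-f_\lambda\|_\rho\le\|\bar b\|_K+\frac1k\sum_{l=1}^k(\gamma_l+\gamma_l^2)\|b_l\|_K.$$

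**Proof.** Let $d_l=f_l-f_\lambda$. Lemma 4.1 and the equation $\lambda f_\lambda=L_Kf_\rho-L_Kf_\lambda$ give $(\hat L_l+\lambda I)d_l=S^{-1}b_l$. Adding $(L_K-\hat L_l)d_l$ to both sides and applying $S$, we obtain

$$S^{-1}d_l=b_l+Q_ld_l.\tag{11}$$

Put $t=\sqrt\lambda\|d_l\|_K$. Since $\hat L_l$ is positive,

$$t^2\le\langle(\hat L_l+\lambda I)d_l,d_l\rangle_K=\langle b_l,S^{-1}d_l\rangle_K\le\|b_l\|_K\big(\|b_l\|_K+\gamma_lt\big).$$

So either $t\le\|b_l\|_K$ or $t^2\le(1+\gamma_l)\|b_l\|_Kt$. In both cases $t\le(1+\gamma_l)\|b_l\|_K$, and therefore

$$\|Q_ld_l\|_K\le\gamma_lt\le(\gamma_l+\gamma_l^2)\|b_l\|_K.$$

Now average (11) over $l$ and use $\|\bar f-f_\lambda\|_\rho\le\|S^{-1}(\bar f-f_\lambda)\|_K$. ■

### 4.3. One estimate in distributed U-statistics

For a function on $\mathcal Z^2$, expectations are taken over two independent points $z=(x,y)$ and $z'=(u,y')$ with law $\rho$. Let $\phi(x,u)=\|SK_{(x,u)}\|_K$. Then $\phi\le\lambda^{-1/2}$ and $\mathbb E\phi^2=\operatorname{Tr}(S^2L_K)=\mathcal N(\lambda)$. Consequently

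$$\mathcal N(\lambda)\le\lambda^{-1},\qquad\mathbb E\phi^q\le\lambda^{1-q/2}\mathcal N(\lambda)\quad(q\ge2).\tag{12}$$

**Lemma 4.3** *Let $\xi$ be a measurable map from $\mathcal Z^2$ to a separable Hilbert space. Suppose that $\|\xi(z,z)\|\le\lambda^{-1/2}$ for all $z$, and that*

$$\mathbb E\|\xi\|^q\le\tfrac12q!\,\lambda^{1-q/2}\mathcal N(\lambda)\quad\text{for all integers }q\ge2.$$

*Then for any $k\ge1$ and $1\le\nu\le m$, the average*

$$V=\frac1{k\nu m}\sum_{l=1}^k\sum_{i=1}^\nu\sum_{j=1}^m\big(\xi(z_i^l,z_j^l)-\mathbb E\xi\big)$$

*satisfies $\mathbb E\exp(\|V\|/A_{k\nu})\le2e^2$.*

**Proof.** Put $J=k\nu$ and write $A_J=a_0+a$, where

$$a_0=\frac1{m\sqrt\lambda},\qquad a=\frac4{J\sqrt\lambda}+2\sqrt{\frac{\mathcal N(\lambda)}J}.$$

Let $W$ be the part of $V$ with $i\ne j$. Since $\|\mathbb E\xi\|\le\sqrt{\mathcal N(\lambda)}\le\lambda^{-1/2}$, we have $\|V\|\le\|W\|+2a_0$. We claim that $\mathbb E\cosh(\|W\|/a)\le e^2$. If $\mathcal N(\lambda)=0$, then $W=0$ almost surely, so assume $\mathcal N(\lambda)>0$.

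Sort the triples $(l,i,j)$ with $i\ne j$ into $2m$ classes $P$, according to the residue of $i+j$ modulo $m$ and the sign of $i-j$. Given the residue, either index of a pair determines the other, and the sign fixes their order. Thus distinct triples of a class involve disjoint sample points. Each class therefore consists of at most $J$ independent terms, and

$$W=\frac1{2m}\sum_P\ \frac2J\sum_{(l,i,j)\in P}\big(\xi(z_i^l,z_j^l)-\mathbb E\xi\big).$$

By the convexity of $\cosh\|\cdot\|$ and Lemma A.1,

$$\mathbb E\cosh\frac{\|W\|}a\le\left(\mathbb E\cosh\frac{4\|\xi\|}{Ja}\right)^J.$$

Put $w=Ja\sqrt\lambda/4=1+\frac12\sqrt{J\lambda\mathcal N(\lambda)}$, so that $w^2-1\ge J\lambda\mathcal N(\lambda)/4$. The power series of $\cosh$ gives

$$\mathbb E\cosh\frac{4\|\xi\|}{Ja}\le1+\frac{\lambda\mathcal N(\lambda)}2\sum_{i\ge1}w^{-2i}=1+\frac{\lambda\mathcal N(\lambda)}{2(w^2-1)}\le1+\frac2J.$$

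This proves the claim, and hence $\mathbb Ee^{\|W\|/a}\le2e^2$. Finally, by the convexity of the exponential,

$$\mathbb E\exp\frac{\|W\|+2a_0}{a+a_0}\le\frac a{a+a_0}\,\mathbb Ee^{\|W\|/a}+\frac{a_0}{a+a_0}\,e^2\le2e^2.\qquad■$$

### 4.4. Proof of the error bounds

**Proof of Theorem 2.1.** We apply Lemma 4.3 to two maps.

The first is the rank one operator $\xi(z,z')=\langle\cdot,K_{(x,u)}\rangle_KSK_{(x,u)}$, with $\nu=m$. Its Hilbert–Schmidt norm is at most $\phi(x,u)$, so the hypotheses hold by (12). Its mean is $SL_K$, and so $V=-\bar Q$.

The second is $\xi(z,z')=B^{-1}y\,S(K_{(x,u)}-K_{(u,x)})$, with $\nu=n$. It vanishes when $z=z'$. By (2), $\mathbb E(|Y|^q|X)\le\frac12q!(B/2)^q$, so

$$\mathbb E\|\xi\|_K^q\le\tfrac12q!\,\mathbb E\left(\frac{\phi(x,u)+\phi(u,x)}2\right)^q\le\tfrac12q!\,\mathbb E\phi^q,$$

and (12) applies again. Exchanging $x$ and $u$ in the second term of the mean gives $\mathbb E\xi=B^{-1}SL_Kf_\rho$. By (10), $V=\bar v/B$.

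The lemma also applies to each node alone, by taking $k=1$. Hence the variables

$$Z=\max\left\{2,\frac{\|\bar Q\|_{\rm HS}}{A_{km}},\frac{\|\bar v\|_K}{BA_{kn}}\right\},\qquad Z_l=\max\left\{2,\frac{\|Q_l\|_{\rm HS}}{A_m},\frac{\|v_l\|_K}{BA_n}\right\}$$

satisfy $\mathbb Ee^Z\le5e^2<37$ and $\mathbb Ee^{Z_l}<37$. For the labels we have

$$\mathbb Ee^{|Y|/B}\le2\,\mathbb E\cosh(Y/B)\le2+\sum_{i\ge1}4^{-i}=\frac73.$$

By Markov's inequality, with a union bound over the labels, the three inequalities

$$Z\le2\log\frac8\delta,\qquad\frac1k\sum_le^{Z_l}\le\left(\frac{16}\delta\right)^2,\qquad y_{\max}\le B\log\frac{16|D|}\delta\tag{13}$$

hold together except with probability at most $\frac{37}{64}\delta^2+\frac{37}{256}\delta^2+\frac7{48}\delta<\delta$.

Assume (13). Lemma 4.1 gives $\|SE_l\|_K\le\varepsilon$ for every $l$. Thus

$$\|\bar b\|_K\le R_kZ+\varepsilon,\qquad\|b_l\|_K\le R_1Z_l+\varepsilon,\qquad\gamma_l\le\theta Z_l,$$

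and Lemma 4.2 yields

$$\|\bar f-f_\lambda\|_\rho\le R_kZ+\varepsilon+(\theta+\theta^2)\,\frac1k\sum_l\big(R_1Z_l^3+\varepsilon Z_l^2\big).$$

For $q=2,3$, the function $\log^q$ is concave on $[e^2,\infty)$. Jensen's inequality and (13) therefore give $\frac1k\sum_lZ_l^q\le\big(2\log\frac{16}\delta\big)^q$. Adding the first bound in (9) proves (6). ■

**Proof of Corollaries 2.2 and 2.4.** We have $A_j\le\tilde A_j$. Since $t+t^2\le2t(1+t^2)$ for $t\ge0$, we also have $\theta+\theta^2\le2\Theta$. The coefficients in (6) therefore satisfy

$$\begin{aligned}2R_k&\le2\|f_\lambda\|_K\tilde A_{km}+4(M+\sigma)\tilde A_{kn},\\8(\theta+\theta^2)R_1&\le32\,\Theta\big(\|f_\lambda\|_K\tilde A_m+(M+\sigma)\tilde A_n\big),\\4(1+\theta+\theta^2)&\le8(1+\Theta).\end{aligned}$$

Both corollaries follow term by term. ■

## 5. Proof of learning rates

One substitution into (6) serves for both theorems.

**Proposition 5.1** *Assume (4), $|D|\ge4$, and*

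$$|D|\ge\lambda^{-\max\{2\bar r+s,\ \bar r+1/2\}},\qquad k^2\le|D^*|\lambda^{1+s},\qquad k^3\le|D^*||D|^2\lambda^{2+2\bar r+s}.\tag{14}$$

*Then (8) holds with probability at least $1-\delta$.*

**Proof.** We write $\lesssim$ for inequality up to a constant $C$ as in Section 2. Put $\alpha=(|D^*|\lambda^s)^{-1/2}$ and $\beta=(|D|\sqrt\lambda)^{-1}$. Conditions (14) give

$$\alpha\le(|D|\lambda^s)^{-1/2}\le\lambda^{\bar r},\qquad\beta\le\lambda^{\bar r},\qquad k\alpha\le\sqrt\lambda,\qquad k^{3/2}\alpha\beta\le\lambda^{\bar r+1/2}.$$

In particular, $1/(m\sqrt\lambda)=k\alpha^2\lambda^{s-1/2}\le\alpha$. By (4),

$$A_{km}\lesssim\alpha,\qquad A_m\lesssim\sqrt k\,\alpha,\qquad A_{kn}\lesssim\lambda^{\bar r},\qquad A_n\lesssim\sqrt k\,\lambda^{\bar r}+k\beta.$$

Since $\alpha\le\lambda^{\max\{\bar r,1/2\}}$, (9) gives $\alpha\|f_\lambda\|_K\lesssim\lambda^{\bar r}$. Therefore

$$R_k\lesssim\lambda^{\bar r},\qquad\theta\lesssim\frac{\sqrt k\,\alpha}{\sqrt\lambda}\le1,\qquad\theta R_1\lesssim\frac{k\alpha\lambda^{\bar r}+k^{3/2}\alpha\beta}{\sqrt\lambda}\le2\lambda^{\bar r}.$$

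Insert these bounds in (6) and use $\log\frac{16|D|}\delta\le2(\log|D|)\log\frac{16}\delta$. ■

**Proof of Theorems 2.3 and 2.5.** In Theorem 2.5 we have $|D|=\lambda^{-2\bar r-s}$. The first condition in (14) follows from $\bar r+s\ge\frac12$, and the other two are the assumed bounds on $k$.

In Theorem 2.3 we have $|D^*|=|D|=\lambda^{-2\tau-s}$. The first condition follows from $\tau\ge\bar r$ and $\tau\ge\frac12$. The second reads $k^2\le\lambda^{1-2\tau}$, which is assumed. The third is the product of the second with

$$k\le k^2\le\lambda^{1-2\tau}\le|D|^2\lambda^{1+2\bar r}.$$

Here $\Delta\le2\lambda^{-p-1/2}$, so (8) takes the stated form.

It remains to prove (7). In either theorem, the condition on $h$ makes the maximum equal to $\lambda^{\bar r}$. Then $U=\big(\|\bar f-f_\rho\|_\rho/(C\lambda^{\bar r})\big)^{1/(2p+4)}$ satisfies $\operatorname{Prob}(U>t)\le16e^{-t}$ for all $t>0$. For $q=(2p+4)\mu$, this gives

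$$\mathbb EU^q\le16\int_0^\infty qt^{q-1}e^{-t}\,dt=16\,\Gamma(q+1),$$

which is (7). ■

## Appendix A. A concentration inequality

**Lemma A.1** *If $\xi_1,\dots,\xi_J$ are independent integrable random vectors in a separable real Hilbert space, then*

$$\mathbb E\cosh\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|\le\prod_i\mathbb E\cosh(2\|\xi_i\|).$$

**Proof.** The function $\psi(t)=\cosh\sqrt t=\sum_jt^j/(2j)!$ is convex on $[0,\infty)$. Hence $\psi(a+t)+\psi(a-t)$ is nondecreasing in $|t|$ for $|t|\le a$. For vectors $v,w$, take $a=\|v\|^2+\|w\|^2$ and increase $|t|$ from $2|\langle v,w\rangle|$ to $2\|v\|\|w\|$. This gives

$$\cosh\|v+w\|+\cosh\|v-w\|\le\cosh(\|v\|+\|w\|)+\cosh(\|v\|-\|w\|)=2\cosh\|v\|\cosh\|w\|.$$

By induction, $\mathbb E\cosh\|\sum_i\eta_i\|\le\prod_i\mathbb E\cosh\|\eta_i\|$ for independent symmetric random vectors $\eta_i$.

Take $\eta_i=\xi_i-\xi_i'$, where $(\xi_i')$ is an independent copy of $(\xi_i)$. Then

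$$\mathbb E\cosh\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|\le\mathbb E\cosh\Big\|\sum_i\eta_i\Big\|\le\prod_i\mathbb E\cosh\|\eta_i\|\le\prod_i\mathbb E\cosh(2\|\xi_i\|).$$

The first step is Jensen's inequality for the convex function $\cosh\|\cdot\|$. The last step uses the same convexity and $\eta_i=\frac12(2\xi_i)+\frac12(-2\xi_i')$. ■
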